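\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\fm}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}
\title{\bf Reflected stochastic recursive systems with jumps:\\
sharp dependence on the obstacle and on the initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the martingale part and the reflecting process of a reflected backward stochastic differential equation with jumps depend on the obstacle. The classical estimate bounds their change by the square root of the uniform distance between the obstacles. For every Lipschitz driver we prove a linear estimate, in which this distance is supplemented by the mean quadratic variation seminorm of the perturbation. For the zero driver, this seminorm is the smallest possible bound up to a factor $2$. We then consider controlled, possibly degenerate jump-diffusions with bounded Lipschitz coefficients. If the obstacle function is $C^{1,\alpha}$, the whole solution is H\"older continuous in the initial state with exponent $1/(2-\alpha)$, hence Lipschitz continuous when $\alpha=1$. We also find the exponent for pure jump dynamics whose small jumps have a finite moment of order $\beta\in[1,2)$. All these exponents are optimal. If the obstacle is semi-concave and the state coefficients are $C^{1,1}$, the martingale part is locally $H^1$ along every line of initial states, although it need not be H\"older continuous of any order above $1/2$.
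\end{abstract}

\noindent{\bf Keywords.} RBSDE with jumps; continuous dependence; Snell envelope; mean quadratic variation; penalization; semi-concave obstacle.

\medskip
\noindent{\bf AMS Mathematics subject classification.} 60H10; 60G40; 93E20

\section{Introduction}

Reflected backward stochastic differential equations (RBSDEs) were introduced by El Karoui et al.\ \cite{EKPPQ}. A solution consists of a value $Y$, which stays on one side of an obstacle $S$, a martingale part, and an increasing process $A$, which acts only when $Y$ touches $S$. For an American option these describe the price, the hedge and the seller's consumption. When a Poisson random measure is added to the Brownian motion, the martingale part has two integrands $Z$ and $V$. Such equations were solved for c\`adl\`ag obstacles by Essaky \cite{E} and by Hamad\`ene, Ouknine \cite{HO}.

The dependence of $(Z,V,A)$ on the obstacle is less well understood than that of $Y$. The basic estimate \cite[Proposition 3.6]{EKPPQ} controls it only by the \emph{square root} of the uniform distance between the obstacles. Estimates of this type were obtained for Snell envelopes by Danelia et al.\ \cite{DDS}, and for Markovian quadratic equations by Sun et al.\ \cite{SLT}. Linear estimates are available when the obstacles are close as semimartingales, see Shashiashvili \cite{Sh}. For an obstacle $h(s,X_s)$, this approach requires a comparison of second derivatives of $h$. Similarly, Ma, Zhang \cite{MZ} and Bouchard, Chassagneux \cite{BC} obtain their best regularity results for $Z$ with twice differentiable obstacles.

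The square root is a real difficulty in control theory. When the driver depends on $z$, the BSDE proof of the semi-concavity of the value function needs $Z$ to be Lipschitz continuous in the initial time and state. Buckdahn et al.\ \cite[Proposition 2.2(ii)]{BHL} proved this for a constant obstacle, and noted in their Remark 1.4 that $C^{3,4}_b$ obstacles reduce to that case. Liu, Wei \cite{LW} studied reflected recursive control problems with jumps. Their Lemma 4.10 states the corresponding estimate for all bounded Lipschitz obstacles, up to a residual term that vanishes in the limit of the penalization. This suggests the question of the present paper: \emph{for which obstacles is $(Z,V,A)$ Lipschitz continuous in the data, and what is the right modulus for the others?} The answer has three parts.

The first concerns arbitrary square integrable c\`adl\`ag obstacles. For a perturbation $D$ of the obstacle, put
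\[
Q_0(D):=\sup\E\sum_i|D_{\tau_{i+1}}-D_{\tau_i}|^2 ,
\]
where the supremum runs over all partitions by stopping times. For every Lipschitz driver, the change in $(Y,Z,V,A)$ is at most a constant times $(\E\sup|D|^2+Q_0(D))^{1/2}$ (Theorem \ref{T2}). No semimartingale property of $D$ is required. For the zero driver we compute exactly the largest change that $D$ can produce in the martingale part. It lies between $\frac12Q_0(D)^{1/2}$ and $Q_0(D)^{1/2}$ (Theorem \ref{T1}).

The second concerns the control system of \cite{LW}, with bounded Lipschitz coefficients and an arbitrary L\'evy measure $\nu$. If $h\in C^{1,\alpha}$, $0<\alpha\le1$, then $(Y,Z,V,A)$ is H\"older continuous in the initial state with exponent
\begin{equation}\label{theta}
\theta=\theta(\alpha,\beta):=
\begin{cases}
1,&\alpha\ge\beta/2,\\
1+\alpha-\beta/2,&\beta-1\le\alpha<\beta/2,\\
\beta/(2\beta-2\alpha),&\alpha<\beta-1
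\end{cases}
\end{equation}
(Theorem \ref{T3}). One can always take $\beta=2$, which gives $\theta=1/(2-\alpha)$. If the state has no Brownian part, one can take any $\beta\in[1,2)$ with $\int(1\wedge|e|)^\beta\nu(\mathrm de)<\infty$. The exponent is optimal for every $(\alpha,\beta)$. Thus $C^{1,1}$ is the exact threshold, in the H\"older scale, for Lipschitz dependence in the general degenerate case. For such obstacles, finite $\nu$ and coefficients Lipschitz in time, we also extend the estimate of \cite{BHL} in the initial time, without residual term (Theorem \ref{T5}).

The third concerns semi-concave obstacles, which form the natural class in \cite{BHL,LW}. Here the Lipschitz estimate is false pointwise but true on average. If the state coefficients are $C^{1,1}$, then $(Z,V)$ is locally $H^1$ along every line of initial states (Theorem \ref{T4}). However, it need not be H\"older continuous of any order above $1/2$ (Proposition \ref{P3}). In particular, \cite[Lemma 4.10]{LW} does not hold in the stated generality. All our upper bounds are uniform in the penalization parameter, and none requires the driver to be monotone in the jump variable.

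The main idea is to read the difference of two penalized equations as a Poisson clock, and the difference of their martingale parts as an average of discrete Doob martingales of $D$. The link between penalization and randomized stopping is known, see Krylov \cite{K}, Dupuis, Wang \cite{DW} and Liang \cite{Li}. Derivatives of discretely reflected equations were expressed through the next reflection time in \cite{BC}. The quantity $Q_0$ is a variant of the energy of Graversen, Rao \cite{GR}. A deterministic relative of our estimate is the Lipschitz continuity of the Skorokhod map in $p$-variation, due to Falkowski, S\l omi\'nski \cite{FS}.

Section 2 contains the notation and the known results that we use. Section 3 treats the dependence on the obstacle, and Section 4 the dependence on the initial data. Section 5 gives the examples showing optimality.

\section{Preliminaries}

Let $(\Omega,\cF,\mathbb P)$ be the Wiener--Poisson space of \cite{LW}. It carries a Brownian motion $B$ of dimension $d\ge1$ and an independent Poisson random measure $N$ with mark space $E=\R^l\setminus\{0\}$ and compensator $\mathrm ds\,\nu(\mathrm de)$. We put $\ell(e):=1\wedge|e|$ and assume $\int_E\ell^2\dd\nu<\infty$. The compensated measure is $\tilde N$, and $(\cF_s)_{s\ge0}$ is the usual augmentation of the filtration of $B$ and $N$.

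We write $\E_\tau$ for $\E[\,\cdot\,|\cF_\tau]$, $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $|\cdot|_\nu$ for that of $L^2(\nu)$. Fix $0\le t<T$. For a process $\phi$ on $[t,T]$, let $\phi^*:=\sup_{t\le s\le T}|\phi_s|$. We use two spaces:
\begin{itemize}
\item $\cS^2$ is the space of real adapted c\`adl\`ag processes $\phi$ with $\|\phi^*\|<\infty$;
\item $\cH$ is the Hilbert space of predictable $\R^d\times L^2(\nu)$-valued processes with
$\|(Z,V)\|_\cH^2:=\E\int_t^T(|Z_s|^2+|V_s|_\nu^2)\dd s<\infty$.
\end{itemize}
For $\Theta=(Y,Z,V,A)\in\cS^2\times\cH\times\cS^2$ and $s\in[t,T]$, put
\[
\|\Theta\|_s^2:=\E\Big[\sup_{s\le r\le T}|Y_r|^2+\int_s^T(|Z_r|^2+|V_r|_\nu^2)\dd r+\sup_{s\le r\le T}|A_r-A_s|^2\Big].
\]
The martingale part of $\Theta$ is $M_s:=\int_t^sZ_r\dd B_r+\int_t^s\!\int_EV_r(e)\tilde N(\mathrm dr,\mathrm de)$, so that $\|M_T\|=\|(Z,V)\|_\cH$.

\subsection{Reflected and penalized equations with jumps}

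The data are a driver $f$ and an upper obstacle $S$, subject to the following condition.
\begin{description}
\item[(A)] $f:\Omega\times[t,T]\times\R\times\R^d\times L^2(\nu)\to\R$ is progressively measurable and Lipschitz continuous in $(y,z,v)$ with constant $L$. Moreover, $\E\int_t^T|f(s,0,0,0)|^2\dd s<\infty$ and $S\in\cS^2$.
\end{description}
We always take $S_T$ as the terminal value. This is no restriction, since an RBSDE does not change when $S_T$ is replaced by its terminal value. For $n\in(0,\infty]$, consider
\begin{equation}\label{eq}
Y_s=S_T+\int_s^Tf(r,Y_r,Z_r,V_r)\dd r-(A_T-A_s)-(M_T-M_s),\qquad s\in[t,T].
\end{equation}
If $n<\infty$, we require $A_s=n\int_t^s(Y_r-S_r)^+\dd r$; this is the penalized equation. If $n=\infty$, we require that $A$ be predictable and increasing, with
\[
A_t=0,\qquad Y\le S,\qquad\int_t^T(S_{s-}-Y_{s-})\dd A_s=0;
\]
this is the RBSDE. The following facts are known, see \cite{TL,E}, \cite[Theorems 4.1, 4.2 and Remark 4.1]{HO} and \cite[Section 2]{LW}.

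\begin{lemma}\label{known}
Assume {\bf(A)}.

{\rm(i)} For each $n\in(0,\infty]$, equation \eqref{eq} has a unique solution $\Theta^n\in\cS^2\times\cH\times\cS^2$. With $C$ depending only on $L$ and $T$,
\[
\|\Theta^n\|_t^2\le C\,\E\Big[(S^*)^2+\int_t^T|f(s,0,0,0)|^2\dd s\Big].
\]

{\rm(ii)} Let $f=0$. Then $Y^\infty_\tau=\operatorname{essinf}_{\tau\le\rho\le T}\E_\tau S_\rho$, where $\tau,\rho$ are stopping times. As $n\to\infty$ along the integers, $Y^n\downarrow Y^\infty$ and $M^n_T\to M^\infty_T$ weakly in $L^2(\Omega)$.
\end{lemma}

\begin{remark}\label{red}
Let $\Theta$ solve \eqref{eq} and let $s\in[t,T]$. Two reductions follow directly from the definition.

{\rm(a)} Put $g_r:=f(r,Y_r,Z_r,V_r)$. Then $(Y+\int_s^\cdot g_r\dd r,Z,V,A-A_s)$ is the solution on $[s,T]$ for the zero driver and the obstacle $S+\int_s^\cdot g_r\dd r$.

{\rm(b)} For $F\in\cF_s$, the quadruple $\one_F(Y,Z,V,A-A_s)$ is the solution on $[s,T]$ for the data $(\one_Ff,\one_FS)$.
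\end{remark}

\subsection{The mean quadratic variation}

A \emph{partition} $\pi$ is a finite sequence of stopping times $t=\tau_0\le\tau_1\le\dots\le\tau_k=T$. For $D\in\cS^2$ and $\eta\ge0$, we write $\Delta_iD:=D_{\tau_{i+1}}-D_{\tau_i}$ and define
\begin{gather*}
\fm^\pi(D):=\sum_{i<k}\big(D_{\tau_{i+1}}-\E_{\tau_i}D_{\tau_{i+1}}\big),\qquad
\cN(D):=\sup_\pi\|\fm^\pi(D)\|,\\
Q_\eta(D):=\sup_\pi\E\sum_{i<k}|\Delta_iD|^2\one_{\{|\Delta_iD|\ge\eta\}} .
\end{gather*}
The last definition is also used for vector processes. Both $\cN$ and $Q_0^{1/2}$ are seminorms with values in $[0,\infty]$. By orthogonality,
\begin{equation}\label{orth}
\|\fm^\pi(D)\|^2=\sum_{i<k}\|\Delta_iD-\E_{\tau_i}\Delta_iD\|^2\le Q_0(D).
\end{equation}
For a martingale, $Q_0(D)=\|D_T-D_t\|^2$. For $D=\int_t^\cdot g_s\dd s$, we have $Q_0(D)\le\|\int_t^T|g_s|\dd s\|^2$.

\section{Dependence on the obstacle}

In this section $\Theta$ and $\Theta'$ solve \eqref{eq} with the same $n$ and with the obstacles $S$ and $S'=S+D$. Differences are marked by a hat: $\wh Y=Y'-Y$, and so on.

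\subsection{The case of the zero driver}

For $f=0$, we denote by $\mathcal M^n(S)$ the terminal value $M_T$ of the martingale part.

\begin{theorem}\label{T1}
Let $D\in\cS^2$.

{\rm(i)} For all $S\in\cS^2$ and $n\in(0,\infty]$, the random variable $\mathcal M^n(S+D)-\mathcal M^n(S)$ belongs to the closed convex hull in $L^2(\Omega)$ of the variables $\fm^\pi(D)$. In particular, its norm is at most $\cN(D)$.

{\rm(ii)} With the value $+\infty$ allowed,
\[
\sup_{S\in\cS^2}\|\mathcal M^\infty(S+D)-\mathcal M^\infty(S)\|=\cN(D),\qquad
\tfrac12Q_0(D)^{1/2}\le\cN(D)\le Q_0(D)^{1/2}.
\]
\end{theorem}

By the Hahn--Banach theorem, part (i) follows from the next result.

\begin{proposition}\label{P1}
Let $f=0$ and $n\in(0,\infty]$. Then $|\wh Y_s|\le\E_sD^*$ for $s\in[t,T]$, and
\begin{equation}\label{dual}
\E[\zeta\wh M_T]\le\sup_\pi\E[\zeta\,\fm^\pi(D)]\qquad\text{for all }\zeta\in L^2(\Omega).
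\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{known}(ii), it suffices to consider $n<\infty$.

\emph{Step 1. Linearization.} The function $y\mapsto y^+$ is nondecreasing and $1$-Lipschitz. Hence there is a progressively measurable process $a$, $0\le a\le n$, such that $\mathrm d\wh A_s=a_s(\wh Y_s-D_s)\dd s$. Put $\Lambda_s:=\int_t^sa_r\dd r$. Since $\mathrm d\wh Y=\mathrm d\wh A+\mathrm d\wh M$, It\^o's formula for $e^{-\Lambda}\wh Y$ gives
\begin{equation}\label{R}
\wh Y_s=\E_sR_s,\qquad R_s:=e^{\Lambda_s-\Lambda_T}D_T+\int_s^Te^{\Lambda_s-\Lambda_r}D_ra_r\dd r .
\end{equation}
As $R_s$ is an average of values of $D$, the first assertion follows.

\emph{Step 2. A family of partitions.} For $\lambda\ge0$, consider the stopping time
\[
\vartheta(\lambda):=\inf\{s\in[t,T]:\Lambda_s\ge\lambda\}\wedge T .
\]
We have $\Lambda_{\vartheta(\lambda)}=\lambda$ for $\lambda\le\Lambda_T$, and $\vartheta(\lambda)=T$ for $\lambda>\Lambda_T$. For bounded Borel $\phi$, a change of variables gives, pathwise,
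\begin{equation}\label{cv}
\int_0^{\Lambda_T}\phi(\vartheta(\lambda))\dd\lambda=\int_t^T\phi(s)a_s\dd s,\qquad
\int_0^\infty e^{-r}D_{\vartheta(\lambda+r)}\dd r=R_{\vartheta(\lambda)}\quad(\lambda\le\Lambda_T).
\end{equation}
Let $\lambda_0=0$, and let $\lambda_1<\lambda_2<\cdots$ be the jump times of a unit rate Poisson process on an auxiliary probability space, with expectation $\E'$. For each fixed realization of $(\lambda_i)$, the stopping times $\tau_i:=\vartheta(\lambda_i)$ equal $T$ as soon as $\lambda_i>nT$. They therefore form a partition $\pi$. Let $\zeta_s$ be the c\`adl\`ag version of $\E_s\zeta$. Then
\begin{equation}\label{sum}
\E[\zeta\,\fm^\pi(D)]=\E\sum_{i:\,\lambda_i\le\Lambda_T}(\zeta_{\tau_{i+1}}-\zeta_{\tau_i})D_{\tau_{i+1}},
\end{equation}
because $\tau_i=\tau_{i+1}=T$ in all the omitted terms.

\emph{Step 3. Averaging.} Fix $\omega\in\Omega$. Exactly one index satisfies $\lambda_i\le\Lambda_T<\lambda_{i+1}$, and for it $\tau_{i+1}=T$. The points $\lambda_1,\lambda_2,\dots$ have Lebesgue intensity. So the first formula in \eqref{cv} gives
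\[
\E'\sum_{i:\,\lambda_i\le\Lambda_T}\zeta_{\tau_{i+1}}D_{\tau_{i+1}}=\zeta_TD_T+\int_t^T\zeta_sD_sa_s\dd s .
\]
Since $\lambda_{i+1}-\lambda_i$ is exponential and independent of $\lambda_i$, both formulas in \eqref{cv} give
\[
\E'\sum_{i:\,\lambda_i\le\Lambda_T}\zeta_{\tau_i}D_{\tau_{i+1}}
=\E'\sum_{i:\,\lambda_i\le\Lambda_T}\zeta_{\tau_i}R_{\tau_i}
=\zeta_tR_t+\int_t^T\zeta_sR_sa_s\dd s .
\]
These sums are dominated by the integrable variable $\zeta^*D^*\,\#\{i:\lambda_i\le nT\}$. By Fubini's theorem, \eqref{sum} and \eqref{R},
\[
\E'\,\E[\zeta\,\fm^\pi(D)]=\E\Big[\zeta\Big(D_T-\wh Y_t-\int_t^Ta_s(\wh Y_s-D_s)\dd s\Big)\Big]=\E[\zeta\wh M_T].
\]
This proves \eqref{dual}.
\end{proof}

In view of part (i) and \eqref{orth}, part (ii) of Theorem \ref{T1} follows from the next two lemmas. In their proofs we fix a partition $\pi=(\tau_0,\dots,\tau_k)$ and put, for $\e>0$,
\[
\tau_i^\e:=(\tau_i+\e)\wedge\tau_{i+1},\qquad
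o_\e:=\max_{i<k}\ \sup_{\tau_i\le s\le\tau_i^\e}|D_s-D_{\tau_i}| .
\]
By right-continuity and dominated convergence, $\|o_\e\|\to0$ as $\e\downarrow0$.

\begin{lemma}
$\sup_{S\in\cS^2}\|\mathcal M^\infty(S+D)-\mathcal M^\infty(S)\|\ge\cN(D)$.
\end{lemma}

\begin{proof}
We construct an obstacle that forces stopping just after the times $\tau_i$. The martingale $\Gamma_s:=1+\E_sD^*$ satisfies $\Gamma_s\ge1+\sup_{r\le s}|D_r|$. Let
\[
c_s:=2i\ \text{ on }[\tau_i,\tau_i^\e),\qquad c_s:=2k+2\ \text{ on }[\tau_i^\e,\tau_{i+1}),\qquad c_T:=2k .
\]
For $\iota\in\{0,1\}$, let $\Theta^\iota$ solve the RBSDE with the obstacle $S^\iota:=c\,\Gamma+\iota D\in\cS^2$. On $[\tau_i^\e,\tau_{i+1})$,
\[
Y^\iota_s\le\E_sS_T^\iota\le(2k+1)\Gamma_s-1\le S^\iota_s-2 .
\]
Thus $\mathrm dA^\iota$ does not charge $(\tau_i^\e,\tau_{i+1}]$, and
\begin{equation}\label{inc}
\wh M_{\tau_{i+1}}-\wh M_{\tau_i^\e}=\wh Y_{\tau_{i+1}}-\E_{\tau_i^\e}\wh Y_{\tau_{i+1}} .
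\end{equation}

Let $\tau=\tau_{i+1}$, and let $\rho\in[\tau,T]$ be a stopping time. We claim that
\[
S^\iota_\rho\ge c_\tau\Gamma_\rho+\iota D_\tau-\iota o_\e .
\]
This is clear if $\tau=T$. Otherwise $\tau=\tau_j<\tau_{j+1}$ for some random $j<k$, and $c_\tau=2j$. If $\rho<\tau_j^\e$, then $c_\rho=c_\tau$ and $|D_\rho-D_\tau|\le o_\e$. If $\rho\ge\tau_j^\e$, then $c_\rho\ge c_\tau+2$ and $|D_\rho-D_\tau|\le2\Gamma_\rho$. The claim follows in both cases.

Lemma \ref{known}(ii) now yields $S^\iota_\tau-\iota\E_\tau o_\e\le Y^\iota_\tau\le S^\iota_\tau$. Hence $\|\wh Y_{\tau_{i+1}}-D_{\tau_{i+1}}\|\le\|o_\e\|$. By \eqref{inc} and orthogonality,
\[
\|\wh M_T\|\ge\Big(\sum_{i<k}\|D_{\tau_{i+1}}-\E_{\tau_i^\e}D_{\tau_{i+1}}\|^2\Big)^{1/2}-\sqrt k\,\|o_\e\| .
\]
As $\e\downarrow0$, we have $\cF_{\tau_i^\e}\downarrow\cF_{\tau_i}$, so the right-hand side tends to $\|\fm^\pi(D)\|$.
\end{proof}

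\begin{lemma}
$Q_0(D)\le4\,\cN(D)^2$.
\end{lemma}

\begin{proof}
The events $H_i^\pm:=\{\pm(B^1_{\tau_i+\e}-B^1_{\tau_i})>0\}$ have conditional probability $1/2$ given $\cF_{\tau_i}$. Fix a sign. Let $\rho_i:=\tau_{i+1}$ on $H_i^\pm$ and $\rho_i:=\tau_i^\e$ elsewhere. This is the minimum of $\tau_{i+1}$ and the stopping time that equals $\infty$ on $H_i^\pm$ and $\tau_i+\e$ elsewhere. Hence $\tau_0\le\rho_0\le\tau_1\le\rho_1\le\dots\le\tau_k$ is a partition.

Put $G_i^\pm:=\one_{H_i^\pm}\Delta_iD$. Then $|D_{\rho_i}-D_{\tau_i}-G_i^\pm|\le o_\e$. By the Cauchy--Schwarz inequality, $(\E_{\tau_i}G_i^\pm)^2\le\frac12\E_{\tau_i}|G_i^\pm|^2$. The identity in \eqref{orth}, applied to the new partition, therefore gives
\[
\big(\cN(D)+\sqrt k\,\|o_\e\|\big)^2\ge\sum_{i<k}\|G_i^\pm-\E_{\tau_i}G_i^\pm\|^2\ge\frac12\sum_{i<k}\|G_i^\pm\|^2 .
\]
Adding the inequalities for the two signs and letting $\e\downarrow0$, we get $4\cN(D)^2\ge\sum_i\|\Delta_iD\|^2$.
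\end{proof}

\subsection{The case of a Lipschitz driver}

In the general estimate, increments of $D$ smaller than a threshold $\eta$ may be ignored at a cost proportional to $\eta$. The choice $\eta=0$ gives Lipschitz dependence.

\begin{theorem}\label{T2}
Let $(f,S)$ and $(f',S')$ satisfy {\bf(A)}, and put $D=S'-S$. There is a constant $C$, depending only on $L$ and $T$, such that for all $n\in(0,\infty]$ and $\eta\ge0$,
\begin{equation}\label{main}
\|\Theta'-\Theta\|_t^2\le C\Big\{\|D^*\|^2+\Big\|\int_t^T|(f'-f)(s,Y_s,Z_s,V_s)|\dd s\Big\|^2+Q_\eta(D)+\eta\,\E A_T+\eta^2\Big\}.
\end{equation}
\end{theorem}

We split $D$ into a part with controlled $Q_0$ and a uniformly small part. The first is obtained by the usual level crossing construction. The second is handled by the classical argument of \cite{EKPPQ}.

\begin{lemma}\label{split}
For $D\in\cS^2$ and $\eta\ge0$, there is $D^\eta\in\cS^2$ with $|D-D^\eta|\le\eta$ and $Q_0(D^\eta)\le18\,Q_\eta(D)$.
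\end{lemma}

\begin{proof}
Take $D^0=D$. For $\eta>0$, let $\rho_0=t$ and $\rho_{j+1}:=\inf\{s\in(\rho_j,T]:|D_s-D_{\rho_j}|>\eta\}$, with $\inf\emptyset=\infty$. Since $D$ is c\`adl\`ag, $J:=\#\{j\ge1:\rho_j\le T\}$ is finite. Put $D^\eta_s:=D_{\rho_j}$ for $\rho_j\le s<\rho_{j+1}$. Then $|D-D^\eta|\le\eta$.

If $\rho_{j+1}\le T$, then $|D_{\rho_{j+1}}-D_{\rho_j}|\ge\eta$. Using the partitions $(\rho_0\wedge T,\dots,\rho_k\wedge T,T)$ and letting $k\to\infty$, we find $\eta^2\E J\le Q_\eta(D)$. In an arbitrary partition, at most $J$ of the increments $\Delta_iD^\eta$ are nonzero. Each of them satisfies
\[
|\Delta_iD^\eta|^2\le(|\Delta_iD|+2\eta)^2\le9|\Delta_iD|^2\one_{\{|\Delta_iD|\ge\eta\}}+9\eta^2 .
\]
Summing and taking expectations completes the proof.
\end{proof}

\begin{lemma}\label{small}
If $f=f'=0$, $n\in(0,\infty]$ and $|D|\le\eta$, then $\|\wh M_T\|^2\le4\eta\,\E A_T+5\eta^2$.
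\end{lemma}

\begin{proof}
Let $n<\infty$. By Proposition \ref{P1}, $|\wh Y|\le\eta$. Hence $\E\wh A_T=\E[\wh Y_T-\wh Y_t]\le2\eta$. It\^o's formula gives
\[
\|\wh M_T\|^2\le\|\wh Y_T\|^2-2\E\int_t^T\wh Y_s\dd\wh A_s\le\eta^2+2\eta\,\E[A_T+A_T']\le4\eta\,\E A_T+5\eta^2 .
\]
The case $n=\infty$ follows from Lemma \ref{known}(ii), by weak lower semicontinuity and the inequality $\E A^n_T=\E[S_T-Y^n_t]\le\E A^\infty_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\mathcal R$ be the expression in braces in \eqref{main}, and assume it is finite. Put $g_r:=f(r,Y_r,Z_r,V_r)$ and $g'_r:=f'(r,Y'_r,Z'_r,V'_r)$. Fix $s\in[t,T)$. Remark \ref{red}(a) gives two equations on $[s,T]$ with zero driver, whose obstacles differ by $D+G$, where $G:=\int_s^\cdot\wh g_r\dd r$.

Proposition \ref{P1} and Doob's inequality bound $\wh Y+G$, and equation \eqref{eq} then bounds $\wh A$. This yields
\begin{equation}\label{YA}
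\|\wh\Theta\|_s^2\le C\Big(\|D^*\|^2+\Big\|\int_s^T|\wh g_r|\dd r\Big\|^2+\|\wh M_T-\wh M_s\|^2\Big).
\end{equation}
To estimate the last term, we pass from the first obstacle to the second in two steps. We add $D-D^\eta$ and use Lemma \ref{small}. We then add $D^\eta+G$ and use Theorem \ref{T1}(i), \eqref{orth} and Lemma \ref{split}. We obtain
\[
\|\wh M_T-\wh M_s\|\le(4\eta\,\E A_T+5\eta^2)^{1/2}+(18\,Q_\eta(D))^{1/2}+\Big\|\int_s^T|\wh g_r|\dd r\Big\| .
\]
Now $|\wh g|\le|(f'-f)(\cdot,Y,Z,V)|+Lw$, where $w:=|\wh Y|+|\wh Z|+|\wh V|_\nu$. Splitting the integral of $w$ at $(s+\e)\wedge T$ and using the Cauchy--Schwarz inequality, we get
\[
\|\wh\Theta\|_s^2\le C\mathcal R+C\Big\|\int_s^Tw_r\dd r\Big\|^2
\le C\mathcal R+C\e\|\wh\Theta\|_s^2+C\|\wh\Theta\|_{(s+\e)\wedge T}^2 .
\]
Choose $\e$ with $C\e=1/2$. Since $\|\wh\Theta\|_T^2=\|D_T\|^2\le\mathcal R$, finitely many iterations give \eqref{main}.
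\end{proof}

\section{Dependence on the initial data}

\subsection{Formulation of the controlled system}

Let $U$ be a compact metric space and $u(\cdot)$ a predictable $U$-valued control. For $x\in\R^m$, the state $X=X^x$ solves
\[
\mathrm dX_s=b(s,X_s,u_s)\dd s+\sigma(s,X_s,u_s)\dd B_s+\int_E\gamma(s,X_{s-},u_s,e)\tilde N(\mathrm ds,\mathrm de),\qquad X_t=x .
\]
For $n\in(0,\infty]$, let $\Theta^x=(Y^x,Z^x,V^x,A^x)$ solve \eqref{eq} with the driver and the obstacle
\[
f\Big(s,X_s^x,y,z,\int_El(e)v(e)\nu(\mathrm de),u_s\Big),\qquad
S^x_s:=h(s,X^x_s)\one_{\{s<T\}}+\Phi(X^x_T)\one_{\{s=T\}} .
\]
For $n=\infty$, $Y^x_t$ is the recursive cost functional of \cite{LW}. All the coefficients are Borel functions satisfying the following conditions.
\begin{description}
\item[(H$_1$)] $b$, $\sigma$ and $\gamma/\ell(e)$ are bounded and Lipschitz continuous in $x$, uniformly in the other variables.
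\item[(H$_2$)] $f$ is Lipschitz continuous in $(x,y,z,v)$, uniformly in $(s,u)$. The functions $f(s,x,0,0,0,u)$ and $l/\ell$ are bounded. The functions $h:\R^{1+m}\to\R$ and $\Phi:\R^m\to\R$ are bounded and Lipschitz continuous, and $\Phi\le h(T,\cdot)$.
\end{description}
We do not assume that $f$ is monotone in $v$. From now on, the constants do not depend on $t$, $u(\cdot)$, $n$ or the initial states. Lemma \ref{known}(i) and the standard SDE estimates give, for $p>0$,
\begin{equation}\label{sde}
\|\Theta^x\|_t\le C,\qquad \E\big[((X^{x'}-X^x)^*)^p\big]\le C_p|x'-x|^p,\qquad Q_0(X^{x'}-X^x)\le C|x'-x|^2 .
\end{equation}
For the last bound, treat the drift and the martingale part of $X^{x'}-X^x$ separately, as explained after \eqref{orth}.

\subsection{Obstacles with a H\"older continuous gradient}

Let $\alpha\in(0,1]$ and $\beta\in[1,2]$. We need an additional assumption.
\begin{description}
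\item[(H$_3$)] $h$ is differentiable, and its gradient in $(s,x)$ is $\alpha$-H\"older continuous. If $\beta<2$, then $\sigma=0$ and $\int_E\ell^\beta\dd\nu<\infty$.
\end{description}

\begin{theorem}\label{T3}
Assume {\bf(H$_1$)}--{\bf(H$_3$)}, and let $\theta$ be given by \eqref{theta}. Then
\[
\|\Theta^{x'}-\Theta^x\|_t\le C|x'-x|^\theta\qquad\text{whenever }|x'-x|\le1 .
\]
\end{theorem}

The proof rests on an estimate of the increments of the difference of the obstacles.

\begin{lemma}\label{Q}
Let $h$ be Lipschitz continuous with an $\alpha$-H\"older gradient. Let $P$ and $\xi$ be adapted c\`adl\`ag processes in $\R^{1+m}$, and assume that
\begin{equation}\label{beta}
\E_\tau|P_{\tau'}-P_\tau|^\beta\le C\,\E_\tau[\tau'-\tau]\qquad\text{for all stopping times }t\le\tau\le\tau'\le T .
\end{equation}
Suppose that $D\in\cS^2$ equals $h(P+\xi)-h(P)$ on $[t,T)$ and satisfies $|D_T|\le C|\xi_T|$. Put $q_0:=Q_0(\xi)+\|\xi^*\|^2$.

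{\rm(i)} If $\alpha\ge\beta-1$, then $Q_0(D)\le C\big(q_0+\E[(\xi^*)^{2\theta}]\big)$.

{\rm(ii)} If $\alpha<\beta-1$ and $\eta>0$, then $Q_\eta(D)\le C\big(q_0+\eta^{2-\beta/\alpha}\E[(\xi^*)^{\beta/\alpha}]\big)$.
\end{lemma}

\begin{proof}
Fix a partition, and put $r_i:=|\Delta_iP|$ and $\xi_i:=\xi_{\tau_i}$. Write $\Delta_iD=I_i+J_i$, where
\[
J_i:=h(P_{\tau_{i+1}}+\xi_i)-h(P_{\tau_{i+1}})-h(P_{\tau_i}+\xi_i)+h(P_{\tau_i}).
\]
Then $|I_i|\le C|\Delta_i\xi|+C|\xi_T|\one_{\{\tau_i<T=\tau_{i+1}\}}$, so $\E\sum_iI_i^2\le Cq_0$. Integrating $\nabla h$ in the direction $\xi_i$ or in the direction $\Delta_iP$, we find
\begin{equation}\label{J}
|J_i|\le C\min\big\{|\xi_i|,\ |\xi_i|\,r_i^\alpha,\ |\xi_i|^\alpha r_i\big\}.
\end{equation}
Since $\xi_i$ is $\cF_{\tau_i}$-measurable, \eqref{beta} implies, for every $p>0$,
\begin{equation}\label{w}
\E\sum_i|\xi_i|^pr_i^\beta\le C\,\E\sum_i|\xi_i|^p(\tau_{i+1}-\tau_i)\le CT\,\E[(\xi^*)^p].
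\end{equation}

(i) We claim that $|J_i|\le C|\xi_i|^\theta r_i^{\beta/2}$. If $\alpha\ge\beta/2$, this is a weighted geometric mean of the first two bounds in \eqref{J}. If $\alpha<\beta/2$, it is a weighted geometric mean of the last two. It remains to apply \eqref{w} with $p=2\theta$.

(ii) Here $q:=\beta/\alpha>2$. Separating the cases $|J_i|\le|I_i|$ and $|J_i|>|I_i|$, we get
\[
|\Delta_iD|^2\one_{\{|\Delta_iD|\ge\eta\}}\le4I_i^2+4J_i^2\one_{\{|J_i|\ge\eta/2\}}\le4I_i^2+C\eta^{2-q}|J_i|^q .
\]
By \eqref{J}, $|J_i|^q\le C|\xi_i|^qr_i^\beta$. Apply \eqref{w} with $p=q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $\delta:=|x'-x|>0$, $P_s:=(s,X^x_s)$, $\xi:=(0,X^{x'}-X^x)$ and $D:=S^{x'}-S^x$. We first check \eqref{beta}. The time coordinate and the drift satisfy it because $\beta\ge1$. For $\beta=2$, the martingale part satisfies it by the It\^o isometry. For $\beta<2$, the Burkholder--Davis--Gundy inequality and the subadditivity of $r\mapsto r^{\beta/2}$ give
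\[
\E_\tau\Big|\int_\tau^{\tau'}\!\!\int_E\gamma\,\tilde N(\mathrm ds,\mathrm de)\Big|^\beta
\le C\,\E_\tau\int_\tau^{\tau'}\!\!\int_E|\gamma|^\beta N(\mathrm ds,\mathrm de)\le C\,\E_\tau[\tau'-\tau].
\]

By Theorem \ref{T2} and \eqref{sde},
\[
\|\Theta^{x'}-\Theta^x\|_t^2\le C\big(\delta^2+Q_\eta(D)+\eta\big),\qquad0\le\eta\le1 .
\]
If $\alpha\ge\beta-1$, take $\eta=0$; Lemma \ref{Q}(i) gives $Q_0(D)\le C\delta^{2\theta}$. If $\alpha<\beta-1$, take $\eta=\delta^{\beta/(\beta-\alpha)}=\delta^{2\theta}$. Then $\eta^{2-\beta/\alpha}\delta^{\beta/\alpha}=\eta$, and Lemma \ref{Q}(ii) gives $Q_\eta(D)\le C\delta^{2\theta}$.
\end{proof}

\subsection{Semi-concave obstacles}

We now replace {\bf(H$_3$)} by the following condition.
\begin{description}
\item[(H$_4$)] For some constant $C$, the function $x\mapsto h(s,x)-C|x|^2$ is concave for all $s\in[0,T]$. The derivatives $b_x$, $\sigma_x$ and $\gamma_x/\ell(e)$ exist and are Lipschitz continuous in $x$, uniformly in the other variables.
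\end{description}
For one step of length $\delta$, the classical estimate bounds the squared distance between the solutions by $C\delta$. The next theorem gives the same bound for the sum over $1/\delta$ consecutive steps.

\begin{theorem}\label{T4}
Assume {\bf(H$_1$)}, {\bf(H$_2$)} and {\bf(H$_4$)}. For all $x\in\R^m$, unit vectors $w\in\R^m$, $\delta>0$ and integers $K\ge1$,
\begin{equation}\label{avg}
\sum_{k=0}^{K-1}\big\|\Theta^{x+(k+1)\delta w}-\Theta^{x+k\delta w}\big\|_t^2\le C(\delta+K\delta^2).
\end{equation}
Consequently, $\Psi(r):=(Z^{x+rw},V^{x+rw})$ belongs to $H^1_{\rm loc}(\R;\cH)$. In particular, $\Psi$ is differentiable almost everywhere, and $\int_0^R\|\Psi'(r)\|_\cH^2\dd r\le C(1+R)$ for all $R>0$.
\end{theorem}

\begin{proof}
We use the superscript $k$ for the initial state $x+k\delta w$. Put $\wh\Theta^k:=\Theta^{k+1}-\Theta^k$, $D^k_s:=h(s,X^{k+1}_s)-h(s,X^k_s)$ and
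\[
\mathcal E_k:=\E\int_t^T\big(|\wh Y^k_s|^2+|\wh Z^k_s|^2+|\wh V^k_s|_\nu^2\big)\dd s .
\]

\emph{Step 1. The energy inequality.} The measure $(\wh Y^k_{s-}-D^k_{s-})\dd\wh A^k_s$ is nonnegative. For $n<\infty$, this follows from the monotonicity of $y\mapsto y^+$. For $n=\infty$, the measure equals
\[
(S^k_{s-}-Y^k_{s-})\dd A^{k+1}_s+(S^{k+1}_{s-}-Y^{k+1}_{s-})\dd A^k_s .
\]
Apply It\^o's formula to $e^{\lambda s}|\wh Y^k_s|^2$. The process $\wh A^k$ is predictable and the jumps of $\wh M^k$ are totally inaccessible, so $[\wh Y^k]=[\wh M^k]+[\wh A^k]$. The term $[\wh A^k]$ has a favorable sign and can be dropped. For a large fixed $\lambda$, Young's inequality absorbs the driver, and \eqref{sde} gives
\begin{equation}\label{en}
\mathcal E_k\le C\delta^2-4\,\E\int_t^Te^{\lambda s}\wh Y^k_{s-}\dd\wh A^k_s
\le C\delta^2-4\,\E\int_t^Te^{\lambda s}D^k_{s-}\dd\wh A^k_s .
\end{equation}

\emph{Step 2. Summation by parts.} As in the difference quotient method for variational inequalities, we move the difference from $A$ to the obstacle:
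\begin{equation}\label{abel}
-\sum_{k=0}^{K-1}D^k_{s-}\dd\wh A^k_s=D^0_{s-}\dd A^0_s-D^{K-1}_{s-}\dd A^K_s+\sum_{k=1}^{K-1}(D^k_{s-}-D^{k-1}_{s-})\dd A^k_s .
\end{equation}
Let $\chi^k:=X^{k+1}+X^{k-1}-2X^k$. Since $h$ is semi-concave and Lipschitz continuous,
\[
D^k-D^{k-1}\le C\big(|\chi^k|+|X^{k+1}-X^{k-1}|^2\big).
\]
By {\bf(H$_1$)} and {\bf(H$_4$)}, the same expression bounds the absolute values of the second differences of $b$, $\sigma$ and $\gamma/\ell(e)$ along $X^{k-1},X^k,X^{k+1}$. As $\chi^k_t=0$, Gronwall's lemma and \eqref{sde} with $p=4$ give $\|(\chi^k)^*\|\le C\delta^2$. Therefore
\[
\big\|((D^k-D^{k-1})^+)^*\big\|\le C\delta^2,\qquad\|(D^k)^*\|\le C\delta,\qquad\|A^k_T\|\le C .
\]
The measures $\mathrm dA^k$ are nonnegative. Hence \eqref{en}, \eqref{abel} and the Cauchy--Schwarz inequality yield $\sum_{k<K}\mathcal E_k\le C(\delta+K\delta^2)$. By \eqref{YA}, $\|\wh\Theta^k\|_t^2\le C(\delta^2+\mathcal E_k)$. This proves \eqref{avg}.

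\emph{Step 3. Sobolev regularity.} By \eqref{avg} with $K=1$, $\Psi$ is continuous. Let $\Psi_K$ be its piecewise affine interpolation on $[0,R]$ with step $\delta=R/K$. Then $\Psi_K\to\Psi$ uniformly, and \eqref{avg} gives $\int_0^R\|\Psi_K'(r)\|_\cH^2\dd r\le C(1+R)$. The conclusion follows from weak compactness in $H^1(0,R;\cH)$, since $x$ is arbitrary.
\end{proof}

\subsection{The dependence on the initial time}

Let $\nu(E)<\infty$. To compare two initial times $t_0,t_1$, Liu and Wei \cite[Section 4.1]{LW} transport both systems to one interval $[t,T]$ by Kulik's transformation. We recall the resulting equations. Fix $\e_0>0$ and $t,t_0,t_1\in[0,T-\e_0]$, and put
\[
\kappa_i:=\frac{T-t_i}{T-t},\qquad\varrho_i(s):=t_i+\kappa_i(s-t),\qquad i=0,1 .
\]
Below, all coefficients are evaluated at the time $\varrho_i(s)$. The state $X^i$ starts from $x_i$ at time $t$. It has the drift $\kappa_ib+(1-\kappa_i)\int_E\gamma\dd\nu$, the diffusion coefficient $\sqrt{\kappa_i}\,\sigma$ and the jump coefficient $\gamma$. The quadruple $\Theta^i$ solves \eqref{eq} with the parameter $\kappa_in$ and the driver
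\[
f^i(s,y,z,v):=\kappa_if\Big(\varrho_i(s),X^i_s,y,\frac z{\sqrt{\kappa_i}},\int_Elv\dd\nu,u_s\Big)-(1-\kappa_i)\int_Ev\dd\nu .
\]
Its obstacle $S^i$ equals $h(\varrho_i(s),X^i_s)$ for $s<T$ and $\Phi(X^i_T)$ at $T$. Put $\delta_s:=|t_1-t_0|+|X^1_s-X^0_s|$.

\begin{theorem}\label{T5}
Assume $\nu(E)<\infty$ and {\bf(H$_1$)}--{\bf(H$_3$)} with $\alpha=1$, $\beta=2$. Assume also that $b$, $\sigma$, $\gamma/\ell(e)$ and $f$ are uniformly Lipschitz continuous in time. Then, for all $p\ge2$, $n\in(0,\infty]$ and $s\in[t,T]$,
\[
|Y^1_s-Y^0_s|^p+\E_s\Big[\Big(\int_s^T\big(|Z^1_r-Z^0_r|^2+|V^1_r-V^0_r|_\nu^2\big)\dd r\Big)^{p/2}\Big]\le C_{p,\e_0}\,\delta_s^p .
\]
\end{theorem}

\begin{proof}
We work on $[s,T]$, and the star denotes the supremum over this interval. The numbers $\kappa_i$ lie in $[\e_0/T,T/\e_0]$, and $|\kappa_1-\kappa_0|+|\varrho_1-\varrho_0|\le C|t_1-t_0|$. Standard SDE estimates therefore give $\E_s[(\delta^*)^p]\le C\delta_s^p$. The drivers $f^i$ are uniformly Lipschitz continuous, and
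\[
|(f^1-f^0)(r,y,z,v)|\le C\delta_r+C|t_1-t_0|\,(|y|+|z|+|v|_\nu).
\]
Let $F\in\cF_s$, and multiply all the data by $\one_F$, as in Remark \ref{red}(b). Lemma \ref{known}(i) gives $\|\one_F\Theta^i\|_s^2\le C\,\mathbb P(F)$. Put $P_r:=(\varrho_0(r),X^0_r)$ and $\xi_r:=\one_F((\varrho_1(r),X^1_r)-P_r)$. As in \eqref{sde}, $Q_0(\xi)+\|\xi^*\|^2\le C\,\E[\one_F\delta_s^2]$. By Lemma \ref{Q}(i), the same bound holds for $Q_0(\one_F(S^1-S^0))$.

If $n<\infty$, the two penalization parameters differ. We then regard $-(\kappa_1-\kappa_0)n(Y^1-S^1)^+$ as a given process added to $f^1$, so that both parameters equal $\kappa_0n$. The integral of its absolute value is at most $C|t_1-t_0|(A^1_T-A^1_s)$. Theorem \ref{T2} with $\eta=0$ now yields
\[
\E\Big[\one_F\Big(|Y^1_s-Y^0_s|^2+\int_s^T\big(|Z^1_r-Z^0_r|^2+|V^1_r-V^0_r|_\nu^2\big)\dd r\Big)\Big]\le C\,\E[\one_F\delta_s^2].
\]
Since $F$ is arbitrary, this proves the case $p=2$, and also the bound on $Y^1-Y^0$ for all $p$.

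Let $I_r:=\one_F\int_s^r(|Z^1-Z^0|^2+|V^1-V^0|_\nu^2)\dd r'$. The case $p=2$ gives $\E_\tau[I_T-I_\tau]\le C\,\E_\tau[\one_F(\delta^*)^2]$ for deterministic $\tau\in[s,T]$, and hence for stopping times by right-continuity. By the Garsia--Neveu lemma \cite[Theorem VI.99]{DM}, this inequality implies $\E[I_T^{p/2}]\le C_p\E[\one_F(\delta^*)^p]$. The right-hand side is at most $C_p\E[\one_F\delta_s^p]$, which completes the proof.
\end{proof}

\section{Optimality of the exponents}

In this section $t=0$, $n=\infty$, $m=2$, and there is no control. The state is $X^x_s=(x_1+\Xi_s,x_2)$, where $\Xi$ is either $B^1$ or a symmetric pure jump L\'evy martingale with bounded jumps. We write $\E e^{\mathrm iy\Xi_s}=e^{-s\psi(y)}$. The driver is a constant $f_0\ge0$, the function $h$ does not depend on time, and $\Phi=h$.

\begin{lemma}\label{ex}
Let $x=(0,x_2)$. Suppose that $h(y,x_2)=a_0+a\sin(y/\e)$ for all $y\in\R$, where $|a|\,\psi(1/\e)\le f_0$. If $a=0$, then $(Z^x,V^x)=0$. If $\psi(2/\e)\ge2/T$, then
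\[
\|(Z^x,V^x)\|_\cH^2\ge\tfrac12Ta^2\psi(1/\e).
\]
\end{lemma}

\begin{proof}
Put $\phi_s:=\sin(\Xi_s/\e)$. The process $\mu_s:=\phi_s+\psi(1/\e)\int_0^s\phi_r\dd r$ is a martingale, and $A_s:=\int_0^s(f_0-a\psi(1/\e)\phi_r)\dd r$ is increasing. Hence $Y=h(X^x)$, $M=a\mu$ and $A$ solve the RBSDE. Since $2\E\phi_s^2=1-e^{-s\psi(2/\e)}$, It\^o's formula gives
\[
\|\mu_T\|^2=\E\phi_T^2+2\psi(1/\e)\int_0^T\E\phi_s^2\dd s\ge\psi(1/\e)\Big(T-\frac1{\psi(2/\e)}\Big).\qedhere
\]
\end{proof}

\subsection{The H\"older case}

A nonconstant map cannot be H\"older continuous of order greater than $1$. So only the case $\alpha<\beta/2$ needs an example.

\begin{proposition}\label{P2}
Let $\beta\in[1,2]$ and $0<\alpha<\beta/2$. There are a L\'evy measure and coefficients satisfying {\bf(H$_1$)}--{\bf(H$_3$)}, a constant $c>0$, and points $x^k,\bar x^k$ with $\delta_k:=|\bar x^k-x^k|\to0$, such that for large $k$
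\[
\big\|(Z^{\bar x^k},V^{\bar x^k})-(Z^{x^k},V^{x^k})\big\|_\cH\ge c\,\delta_k^{\theta}/|\log\delta_k| .
\]
If $\beta=2$, the logarithm can be omitted.
\end{proposition}

\begin{proof}
If $\beta=2$, take $\Xi=B^1$, so that $\psi(y)=y^2/2$. If $\beta<2$, take $E=\R\setminus\{0\}$ and
\[
\nu(\mathrm de)=\frac{\one_{\{|e|<1/2\}}\dd e}{|e|^{1+\beta}\log^2|e|},\qquad
\Xi_s=\int_0^s\!\!\int_{|e|<1/2}e\,\tilde N(\mathrm dr,\mathrm de).
\]
Then $\int|e|^\beta\nu(\mathrm de)<\infty$ and $\psi(y)=\int(1-\cos ye)\nu(\mathrm de)$. For $y\ge8$,
\[
c\,y^\beta/\log^2y\le\psi(y)\le Cy^\beta .
\]
The upper bound follows from $1-\cos r\le2|r|^\beta$, and the lower one from integration over $[1/y,2/y]$.

Let $\e_k:=8^{-k}$. Choose $\chi\in C_c^\infty((-2,2))$ with $\chi(r)=r$ on $[-1,1]$, and put
\[
h(x_1,x_2):=\sum_{k\ge1}\e_k^{1+\alpha}\chi\Big(\frac{x_2-3\e_k}{\e_k}\Big)\sin\frac{x_1}{\e_k}.
\]
The $k$-th term has gradient $O(\e_k^\alpha)$ and Hessian $O(\e_k^{\alpha-1})$. Its gradient is therefore $\alpha$-H\"older continuous, uniformly in $k$. The terms are supported in the disjoint strips $\{\e_k<x_2<5\e_k\}$. Hence $h$ satisfies {\bf(H$_2$)} and {\bf(H$_3$)}.

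Take $\delta_k:=\e_k^{\max\{1,\beta-\alpha\}}$, $x^k:=(0,3\e_k)$ and $\bar x^k:=(0,3\e_k+\delta_k)$. Lemma \ref{ex} applies at $x^k$ with $a=0$. It applies at $\bar x^k$ with $a=\delta_k\e_k^\alpha$, provided $f_0$ is chosen larger than the bounded sequence $\delta_k\e_k^\alpha\psi(1/\e_k)$. For large $k$, the norm in question is thus at least $c\,\delta_k\e_k^\alpha\psi(1/\e_k)^{1/2}$. It remains to note that $\delta_k\e_k^{\alpha-\beta/2}=\delta_k^\theta$.
\end{proof}

\subsection{The semi-concave case}

\begin{proposition}\label{P3}
Let $\Xi=B^1$ and $f_0=1/2$. There are a bounded, Lipschitz continuous, semi-concave function $h$ and a constant $c>0$ such that, with $\delta_k:=4^{-k}$ and $k$ large,
\[
\Big(\E\int_0^T\big|Z_s^{(0,\delta_k)}-Z_s^{(0,0)}\big|^2\dd s\Big)^{1/2}\ge c\,\delta_k^{1/2}/|\log\delta_k| .
\]
Thus the map $\Psi$ of Theorem \ref{T4} need not be H\"older continuous of any order above $1/2$, and $H^1$ cannot be replaced there by $W^{1,p}$ for any $p>2$.
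\end{proposition}

\begin{proof}
Put $\e_k:=\sqrt{\delta_k}/k$ and $I_k:=(\delta_k/2,2\delta_k)$. These intervals are disjoint. Choose $\chi\in C_c^\infty((1/2,2))$ with $\chi(1)=1$, and let
\[
h_k(x_1,x_2):=\e_k^2\,\chi(x_2/\delta_k)\sin(x_1/\e_k).
\]
Then $|h_k|+|\nabla h_k|\le Ck^{-2}$. With $\omega_k:=\e_k/\delta_k$, the derivatives $\partial_{11}h_k$, $\partial_{12}h_k$ and $\partial_{22}h_k$ are $O(1)$, $O(\omega_k)$ and $O(\omega_k^2)$, respectively. Hence, as quadratic forms,
\[
\nabla^2h_k\le C_1\one_{I_k}(x_2)\operatorname{diag}(1,\omega_k^2).
\]
We cancel the large entry by a concave function of $x_2$. Let $G(0)=G'(0)=0$ and $G''=-C_1\sum_k\omega_k^2\one_{I_k}$. Since $\omega_k^2\delta_k=k^{-2}$ is summable, $G$ is Lipschitz continuous. It is affine on each side of $[0,1/2]$. Let $g$ be the product of $G$ with a smooth compactly supported function equal to $1$ on $[-1,1]$. Then
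\[
h(x_1,x_2):=g(x_2)+\sum_{k\ge1}h_k(x_1,x_2)
\]
is bounded and Lipschitz continuous. Its distributional Hessian is bounded from above, so it is semi-concave.

Now $h(\cdot,0)=0$ and $h(y,\delta_k)=g(\delta_k)+\e_k^2\sin(y/\e_k)$. The martingale in the proof of Lemma \ref{ex} is continuous, so $V=0$ at these points. That lemma gives the lower bound $\sqrt T\,\e_k/2$. The last assertion follows from the embedding of $W^{1,p}$ into $C^{1-1/p}$ on an interval.
\end{proof}

\begin{remark}
With $\gamma=0$ and any finite $\nu$, this example satisfies the conditions {\rm(H$_1$)--(H$_5$)} and {\rm(C)} of \cite{LW}. For $t_0=t_1$ and $p=2$, letting $n\to\infty$ in \cite[Lemma 4.10]{LW} would make $Z$ Lipschitz continuous in $x$, contrary to Proposition \ref{P3}. In the proof of that lemma, an integral against $\mathrm d\wh A$ is estimated through $|\wh A_T-\wh A_s|$, whereas $\wh A$ is not monotone and its total variation is needed. Theorem \ref{T5} gives the stated estimate of $(Z,V)$ when $h\in C^{1,1}$, and Proposition \ref{P2} shows that no class $C^{1,\alpha}$ with $\alpha<1$ suffices. Our examples concern this estimate only. They do not disprove the semi-concavity of the value function for semi-concave obstacles.
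\end{remark}

\end{document}
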